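\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Erel}{\mathcal E_{\mathrm{rel}}}
\newcommand{\qmin}{q_{\min}^0}
\newcommand{\cC}{\mathcal C}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Deterministic Proof of the\\ MASS-DPO Relative Logit Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MASS-DPO trains a policy against $n$ negatives chosen from a larger pool by greedy
D-optimal design. Its main theorem bounds the relative logit error between the subset
optimum and the full-pool optimum by $\widetilde O(d\sqrt{\log(1/\delta)/n})$, using
self-normalized concentration and a log-determinant analysis of leverage scores. We
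prove the theorem in a few lines from two facts: the ridge penalty confines both optima
to one ball, and the smallest softmax weight in the pool is at most $1/n$. The proof is
deterministic, assumes only bounded features, and applies to every subset. It also gives
the explicit estimate behind the original $\widetilde O$, without its factor
$\sqrt{d\log(1/\delta)}$. A one-dimensional example shows that the dependence of this
estimate on the smallest weight and on the feature norm, both permitted in the original
theorem, cannot be removed.
\end{abstract}

\section{Introduction}

Direct Preference Optimization (DPO)~\citep{rafailov} fits a policy to comparisons
between two responses. Its softmax extension~\citep{chen} uses the Plackett--Luce
model~\citep{luce,plackett} to compare a preferred response with many negatives at once.
To reduce the cost of a large pool, Surana et al.~\citep{mass} proposed MASS-DPO, which
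keeps $n$ of the $N$ negatives of each prompt. Their main theorem (Theorem~5.1, stated
formally as Theorem~B.1) controls the resulting change in the pairwise logits of a
log-linear policy in dimension $d$.

Their proof has two components. A concentration inequality for generalized linear
models is invoked to bound the parameter error in a Hessian norm. An analysis of the
greedy algorithm then bounds the squared dual norms of the centered features by an
explicit quantity $B_n=\widetilde O(d/n)$. This second component uses the matrix
determinant lemma, a telescoping potential, a trace bound on the determinant, and
assumptions on diversity and Fisher compatibility.

We show that neither component is needed. The multi-negative loss is a single
log-sum-exp, so its gradient is bounded independently of the number of negatives. The
first-order condition therefore bounds every regularized optimum, and hence the error.
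A scalar inequality shows that this bound is already at most a constant times
$\sqrt{B_n}$. Our contributions are the following:
\begin{itemize}
\item We give a self-contained proof of the relative logit error bound, including its
explicit form in terms of $B_n$, that uses no probability and no matrices
(Theorem~\ref{thm:main}).
\item We remove the curvature, diversity and Fisher-compatibility assumptions, and we
allow any selection rule.
\item We show that two natural stronger readings of the original theorem are false,
even for greedy selection under all its assumptions (Proposition~\ref{prop:example}).
This example is not used in the proof of the theorem.
\end{itemize}

\section{Related Work}

\textbf{Optimal design for preference optimization.}
The closest work is~\citep{mass}, from which we take the setting, the notation and the
statement to be proved. We know of no other proof of that statement. Its argument adapts
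that of Kveton et al.~\citep{kveton} for active pairwise DPO, which builds on the
self-normalized bounds of Abbasi-Yadkori et al.~\citep{abbasi}. In~\citep{kveton} the
loss is a sum over $n$ separately observed comparisons, so information accumulates with
$n$. Our argument concerns the single-prompt loss of~\citep{mass} and does not replace
the analysis in~\citep{kveton}.

\medskip\noindent
\textbf{Regularization and stability.}
Controlling a ridge-regularized minimizer through the Lipschitz constant of the loss is
a standard idea; see Bousquet and Elisseeff~\citep{bousquet} and
\citep[Chapter~13]{ssbd}. The first step of our proof is its most elementary instance.
The gradient formula in that step also appears in~\citep[Lemma~4.2]{mass}, and
\citep[Theorem~A.1]{mass} gives a deterministic perturbation bound in terms of a
gradient discrepancy, which is not estimated there. What we add is the observation that
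the elementary norm bound already implies the main theorem.

\medskip\noindent
\textbf{Subsets for regularized losses.}
Curtin et al.~\citep{curtin} show that regularization makes a uniform sample a coreset
for logistic regression, another setting where the penalty does the work usually asked
of careful selection. Their lower bound for uniform sampling uses points on a line and
a sample that misses all points of one sign. Our example has the same shape, arranged so
that the greedy rule is the one that misses them.

\section{Preliminaries}

\subsection{Multi-negative Preference Optimization}

Fix a prompt $x$, a preferred response $y^*$ and negatives $y_i$ indexed by
$\cC=\{1,\dots,N\}$. For a log-linear policy with feature map $\phi$, write
\[
\phi_i=\phi(x,y_i)-\phi(x,y^*)\in\mathbb R^d,\qquad
b_i=\log\frac{\pi_{\rm ref}(y^*\mid x)}{\pi_{\rm ref}(y_i\mid x)} .
\]
Fix a scale $\beta>0$ and a ridge $\gamma>0$. For nonempty $S\subseteq\cC$, the loss is
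\begin{equation}\label{eq:loss}
L(\theta;S)=-\log\sigma\bigl(-\log A_S(\theta)\bigr)=\log\bigl(1+A_S(\theta)\bigr),
\qquad
A_S(\theta)=\sum_{i\in S}e^{\beta(\phi_i^\top\theta+b_i)},
\end{equation}
where $\sigma(z)=1/(1+e^{-z})$. With $\|\cdot\|$ the Euclidean norm, the objective
$F_S(\theta)=L(\theta;S)+\frac\gamma2\|\theta\|^2$ is smooth and strongly convex, so it
has a unique minimizer. For a subset $S_n$ of size $n$, where $1\le n\le N$, put
\[
\theta_*=\argmin_{\theta\in\mathbb R^d}F_\cC(\theta),\qquad
\hat\theta_n=\argmin_{\theta\in\mathbb R^d}F_{S_n}(\theta),\qquad
\Erel=\max_{i,j\in\cC}\bigl|(\phi_i-\phi_j)^\top(\hat\theta_n-\theta_*)\bigr| .
\]
The last quantity is the \emph{relative logit error}.

\subsection{Negative Selection and Its Constants}

Given a preprocessing parameter $\theta_0$, MASS-DPO computes
\[
q_i^0=\frac{e^{\beta(\phi_i^\top\theta_0+b_i)}}{A_\cC(\theta_0)},\quad
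\bar\phi_0=\sum_{i\in\cC}q_i^0\phi_i,\quad
v_i^0=\sqrt{q_i^0}\,(\phi_i-\bar\phi_0),\quad
\alpha_0=\frac{\beta^2A_\cC(\theta_0)}{1+A_\cC(\theta_0)}\in(0,\beta^2).
\]
Starting from the empty set, it performs $n$ steps. Each step adds the unused index that
most increases $\log\det H(S)$, where
$H(S)=\gamma I+\alpha_0\sum_{i\in S}v_i^0(v_i^0)^\top$.

Let $\qmin=\min_i q_i^0$ and $L_v^0=\max_i\|v_i^0\|^2$. The analysis in~\citep{mass} is
expressed through
\begin{equation}\label{eq:Bn}
B_n=\frac{\kappa}{\rho\,\qmin}\cdot\frac{1+\alpha_0L_v^0/\gamma}{\alpha_0}\cdot
\frac dn\,\log\Bigl(1+\frac{\alpha_0nL_v^0}{\gamma d}\Bigr),
\end{equation}
where $\kappa\ge1$ and $\rho\in(0,1]$ come from the assumptions recalled in
Appendix~\ref{app:assumptions}.

\section{Theoretical Analysis}\label{sec:theory}

We first record the target. Theorem~B.1 of~\citep{mass} asserts that, for the greedy
subset and under Assumptions~\ref{a:bounded}--\ref{a:fisher},
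\begin{equation}\label{eq:target}
\Erel\le\widetilde O\Bigl(d\sqrt{\log(1/\delta)/n}\Bigr)
\qquad\text{with probability at least }1-\delta .
\end{equation}
By that theorem's convention, $\widetilde O$ hides logarithms and the constants
$\rho,\qmin,\kappa,\alpha_0,\gamma,L_v^0$. Its proof also absorbs
$\beta,c_{\min},c_{\max}$, and Assumption~C.1 of~\citep{mass} declares that polynomial
dependence on the bounds $L_\phi$ and $L_b$ for the features and offsets is hidden. The
explicit estimate from which \eqref{eq:target} is read off is
\begin{equation}\label{eq:target-explicit}
\Erel\le 2C\sqrt{B_n}\,\sqrt{d\log(1/\delta)},
\end{equation}
with an unspecified constant $C$. As usual, $\delta$ is understood to be bounded away
from $1$, since these right-hand sides vanish at $\delta=1$. We take $\delta\le1/e$; any
other fixed cutoff below $1$ changes only a constant.

\begin{theorem}[Deterministic Relative Logit Error Bound]\label{thm:main}
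Suppose that $\|\phi_i\|\le L_\phi$ for all $i\in\cC$, and let
$\lambda=\beta L_\phi/\sqrt\gamma$. For every subset $S_n\subseteq\cC$ of size $n\ge1$,
every $\kappa\ge1$ and every $\rho\in(0,1]$,
\begin{equation}\label{eq:main}
\Erel\le4\lambda\sqrt{1+4\lambda^2}\,\sqrt{B_n}
=\widetilde O\bigl(\sqrt{d/n}\bigr).
\end{equation}
In particular, \eqref{eq:target} holds with probability one, and so does
\eqref{eq:target-explicit} with $C=2\lambda(1+2\lambda)$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The prefactor in \eqref{eq:main} involves only
$\beta$, $\gamma$ and $L_\phi$. All dependence on $n$, $d$ and $\qmin$ enters through the
same $B_n$ as in~\citep{mass}, so no extra power of $1/\qmin$ or of the pool size has
been moved into the $\widetilde O$. The inequality holds for every data set with
features bounded by $L_\phi$. It therefore holds for every realization of random
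preference observations, whatever their law.

\section{The Role of the Hidden Constants}\label{sec:constants}

Our proof uses the theorem's permission to depend on $\qmin$ and $L_\phi$. The next
result shows that this dependence belongs to the statement and is not a loss in our
argument. Its proof is in Appendix~\ref{app:example}.

\begin{proposition}[Persistent Error under Greedy Selection]\label{prop:example}
Let $M\ge2$ and $m\ge1$ be integers. Take $d=\beta=\gamma=1$, $\theta_0=0$ and all
$b_i=0$. Let the pool consist of $m$ negatives with $\phi_i=M$, another $m$ with
$\phi_i=1$, and $5m$ with $\phi_i=-M$. Let $S_n$ be the greedy subset of size $n=2m$.
Then Assumptions~\ref{a:bounded}--\ref{a:fisher} hold with
\[
L_\phi=M,\quad L_b=0,\quad R_\theta=2,\quad c_{\min}=\tfrac23,\quad c_{\max}=1,\quad
\kappa=8,\quad\rho=\tfrac1{196}.
\]
Moreover, $\alpha_0\in[\frac78,1]$, $L_v^0\le M^2/n$, $\qmin=2/(7n)$, and $\Erel>M/2$.
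\end{proposition}

\subsection{Does the rate hold uniformly in the smallest weight?}

It does not. Fix $M=2$ and let $m\to\infty$. The constants in the four assumptions are
fixed, $\alpha_0$ stays in $[\frac78,1]$ and $L_v^0\le2$, yet $\Erel>1$. So
\eqref{eq:target} cannot hold uniformly over such pools, even with powers of
$\log(1/\qmin)$ allowed. This agrees with \eqref{eq:Bn}, where the factor $1/n$ occurs
as part of $1/(n\qmin)\ge1$.

\subsection{Can the prefactor be independent of the feature norm?}

It cannot. Take $m=M^2$. Then $L_v^0\le\frac12$, $nL_v^0\le M^2$ and $n\qmin=\frac27$,
so $B_n=O(\log M)$ with an absolute constant, while $\Erel>M/2$. For fixed $\delta$, any
valid $C$ in \eqref{eq:target-explicit} must therefore grow at least as fast as
$L_\phi/\sqrt{\log L_\phi}$ on this family. Factors polylogarithmic in $N=7M^2$ cannot
supply this growth. Some polynomial dependence on $L_\phi$ is thus necessary, although
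we do not claim that the degree in \eqref{eq:main} is optimal.

\section{Conclusion}

The relative logit error bound of MASS-DPO follows from the first-order condition for a
ridge-regularized loss and the inequality $n\qmin\le1$. Since it holds for every subset,
the bound does not distinguish D-optimal selection from other rules. Our results concern
this theorem only. They do not address the separate batch estimate
\citep[Theorem~5.2]{mass} or the empirical performance of the method.

\appendix

\section{Proof of the Relative Logit Error Bound}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=\max_i\|\phi_i-\bar\phi_0\|$. Then $r\le2L_\phi$, because $\bar\phi_0$ is a convex
combination of the $\phi_i$, and $L_v^0\ge\qmin r^2$ by the definition of $v_i^0$.

\emph{Step 1: bound the error by $r$.}
By \eqref{eq:loss}, the condition $\nabla F_S(\theta)=0$ reads
\[
\gamma\theta=-\beta\sum_{i\in S}
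\frac{e^{\beta(\phi_i^\top\theta+b_i)}}{1+A_S(\theta)}\,\phi_i .
\]
The fractions are positive and sum to less than $1$. Hence both $\theta_*$ and
$\hat\theta_n$ have norm at most $\beta L_\phi/\gamma=\lambda/\sqrt\gamma$. Since
$\|\phi_i-\phi_j\|\le2r$, Cauchy--Schwarz gives
\begin{equation}\label{eq:step1}
\Erel\le 4\lambda\,r/\sqrt\gamma .
\end{equation}

\emph{Step 2: bound $r$ by $B_n$.}
The $N\ge n$ weights $q_i^0$ sum to $1$, so $t=n\qmin/d$ lies in $(0,1]$. Put
$u=\alpha_0r^2/\gamma$, so that $0\le u\le4\lambda^2$. In \eqref{eq:Bn}, drop the factors
$\kappa/\rho\ge1$ and $1+\alpha_0L_v^0/\gamma\ge1$, and use $L_v^0\ge\qmin r^2$ inside
the logarithm. Since $\log(1+z)\ge z/(1+z)$ for $z\ge0$,
\begin{equation}\label{eq:step2}
B_n\ge\frac{\log(1+tu)}{\alpha_0t}\ge\frac{u}{\alpha_0(1+tu)}
\ge\frac{r^2/\gamma}{1+4\lambda^2}.
\end{equation}

Together, \eqref{eq:step1} and \eqref{eq:step2} give \eqref{eq:main}. The last sentence
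of the theorem follows from $d\log(1/\delta)\ge1$ and $\sqrt{1+4\lambda^2}\le1+2\lambda$.
\end{proof}

\section{Technical Assumptions}

\subsection{The Original Hypotheses}\label{app:assumptions}

These are Assumptions~C.1--C.4 of~\citep{mass} in our notation. Here $S_k$ is the greedy
subset after $k$ steps. Theorem~\ref{thm:main} uses only the bound on $\|\phi_i\|$. The
rest are listed so that Proposition~\ref{prop:example} can be checked.

\begin{assumption}[Boundedness]\label{a:bounded}
For all $i$, $\|\phi_i\|\le L_\phi$ and $|b_i|\le L_b$. Also
$\|\theta_*\|,\|\hat\theta_n\|\le R_\theta$.
\end{assumption}

\begin{assumption}[Curvature Scale]\label{a:curv}
On a compact region containing $\theta_0$ and the segment from $\theta_*$ to
$\hat\theta_n$, we have
$0<c_{\min}\le\beta^2A_\cC(\theta)/(1+A_\cC(\theta))\le c_{\max}\le\beta^2$.
\end{assumption}

\begin{assumption}[Diversity]\label{a:diverse}
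For some $\kappa\ge1$, all $i\in\cC$ and all $0\le k<n$,
\[
(v_i^0)^\top H(S_k)^{-1}v_i^0\le\kappa\max_{j\notin S_k}\,(v_j^0)^\top H(S_k)^{-1}v_j^0 .
\]
\end{assumption}

\begin{assumption}[Fisher Compatibility]\label{a:fisher}
For some $\rho\in(0,1]$, we have $\gamma I+\nabla^2L(\theta_*;S_n)\succeq\rho H(S_n)$.
\end{assumption}

\subsection{Verification of the Example}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
\emph{Selection.}
All weights equal $1/(7m)=2/(7n)$. Also $\alpha_0=7m/(7m+1)$ and $\bar\phi_0=(1-4M)/7$.
The distances from $\bar\phi_0$ to $M$, $1$ and $-M$ are, in this order,
\[
\frac{11M-1}7>\frac{4M+6}7>\frac{3M+1}7 .
\]
Thus $L_v^0\le121M^2/(343m)\le M^2/n$. In dimension one the greedy rule takes indices in
decreasing order of $|v_i^0|$, so $S_n$ consists of the features equal to $M$ or $1$.
One of these is still unused after any $k<n$ steps. Since $(11/4)^2<8$,
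Assumption~\ref{a:diverse} holds with $\kappa=8$.

\emph{Curvature.}
For every $\theta$ we have $A_\cC(\theta)\ge e^{M\theta}+e^{-M\theta}\ge2$. This gives
Assumption~\ref{a:curv} with $c_{\min}=2/3$ and $c_{\max}=1$.

\emph{Minimizers.}
The derivatives
\[
F_\cC'(\theta)=\theta+\frac{m(Me^{M\theta}+e^\theta-5Me^{-M\theta})}{1+A_\cC(\theta)},
\qquad
F_{S_n}'(\theta)=\theta+\frac{m(Me^{M\theta}+e^\theta)}{1+m(e^{M\theta}+e^\theta)}
\]
are increasing. The first is negative at $0$, and it is positive at $1/M$ because
$e^2>5$. So $0<\theta_*<1/M$. The fraction in the second lies between
$e^\theta/(1+e^\theta)$ and $1+Me^{(M-1)\theta}$. It therefore exceeds $1/3$ at
$\theta=-1/4$ and is less than $2$ at $\theta=-2$. So $-2<\hat\theta_n<-1/4$. This gives
Assumption~\ref{a:bounded} with $R_\theta=2$, and
\[
\Erel=2M\,|\hat\theta_n-\theta_*|>M/2 .
\]

\emph{Fisher compatibility.}
The second derivative $L''(\theta_*;S_n)$ is the variance of the distribution on
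$\{0,1,M\}$ whose probabilities $p_0,p_1,p_M$ are proportional to $1$, $me^{\theta_*}$
and $me^{M\theta_*}$. The last two weights lie in $[m,em]$ and the total is at most
$1+2em\le7m$, so $p_1,p_M\ge1/7$. Hence
\[
L''(\theta_*;S_n)=\sum_{a<a'}p_ap_{a'}(a-a')^2\ge\frac{(M-1)^2}{49}\ge\frac{M^2}{196}.
\]
On the other hand, $H(S_n)\le1+\sum_{i\in\cC}q_i^0(\phi_i-\bar\phi_0)^2\le1+M^2$. So
Assumption~\ref{a:fisher} holds with $\rho=1/196$.
\end{proof}

\end{document}
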